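# A Short Proof of the Catalyst Guarantee for Strongly-Convex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main guarantee of Yang, Zhang, Kiyavash and He for their minimax Catalyst scheme. It covers both the primal-dual gap bound and the total complexity. The gap bound needs only a differentiable convex-concave objective and a bounded dual domain, and it follows by expanding one square. The complexity bound also assumes Lipschitz gradients, strong convexity in the primal variable and a linearly convergent inner solver. The main simplification is that the inequality behind the gap bound also controls every warm start after the first, because the exact solution of a subproblem is itself a legal iterate. No sensitivity analysis of subproblems or best responses is needed. We also correct a misprinted tolerance and display a one-time cost that depends on the initial point.

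## 1 Introduction

Many problems in learning and operations research take the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y). \tag{1}$$

Suppose that $f$ is $\ell$-smooth, $\mu$-strongly convex in $x$ and concave in $y$, and that $\mathcal Y$ has diameter $D$. First-order methods then need $\Omega(\ell D/\sqrt{\mu\epsilon})$ gradients in the worst case to reach primal-dual gap $\epsilon$ [10]. After the three-loop methods of [4, 5], Yang et al. [1] came within one logarithm of this bound using two loops. Their scheme applies accelerated proximal steps to the dual problem and accepts any linearly convergent inner solver.

A proof of their result has three tasks: bound the gap, justify the stopping test, and locate the solution of each subproblem relative to its warm start. Table 1 shows what the closest analyses rely on.

**Table 1:** Analyses of accelerated proximal schemes for (1).

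| Analysis | Bounded $\mathcal X$ needed | Inner solver | Additional devices |
|---|---|---|---|
| DIAG [4] | No | a specific double loop | contraction of an implicit step |
| Yang et al. [1] | No | any satisfying (4) | auxiliary extragradient point, Lipschitz best responses |
| Lan and Li [7] | Yes | must control gap and distance to every reference point | modified extrapolation, regularized extragradient |
| Wu et al. [8, App. C] | Yes | SVRG with a residual test | affine models of the dual function |
| This paper | No | any satisfying (4) | one projection inequality |

This suggests a question: *can the outer-loop inequality also do the work of the warm-start analysis?* It can, and the resulting proof has three parts.

(i) For differentiable convex-concave $f$ and bounded $\mathcal Y$, concavity and the expansion of a square give one inequality, (7). The gap bound of [1, Theorem 3.1] follows by averaging.

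(ii) Under strong convexity in $x$, evaluating (7) at the dual optimum confines every legal iterate to a ball. The exact subproblem solution is a legal iterate, so the triangle inequality bounds the warm-start distance.

(iii) With Lipschitz gradients, one projection inequality justifies the stopping test. Together with (ii), this gives the inner-loop and total complexities of [1, Proposition 3.1 and Corollary 3.2], for deterministic and stochastic solvers.

Part (i) is a compressed form of a classical argument, so the gain for the gap bound alone is modest. The substantial saving is in (ii) and (iii). We use no lemma from [1] or the other analyses, and we do not revisit the nonconvex extension in [1].

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal P$ is projection onto $\mathcal X\times\mathcal Y$, and $\log_+=\max\{0,\log\}$.

## 2 The Catalyst Scheme for Strongly-Convex-Concave Problems

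The sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex, $\mathcal Y$ has diameter $D\in(0,\infty)$, and $f$ is differentiable. The assumptions are those of [1].

**Assumption 1.** On $\mathcal X\times\mathcal Y$, $f$ is $\mu$-strongly convex in $x$ and concave in $y$, and it has a saddle point $(x^*,y^*)$.

**Assumption 2.** Between any two points $(x,y),(x',y')$ of $\mathcal X\times\mathcal Y$, each of $\nabla_xf$ and $\nabla_yf$ changes in norm by at most $\ell(\|x-x'\|+\|y-y'\|)$.

Write $h(y)=\inf_{x\in\mathcal X}f(x,y)$ and $\operatorname{gap}_f(\bar x,\bar y)=\sup_{y\in\mathcal Y}f(\bar x,y)-h(\bar y)$.

**Algorithm 1** (Catalyst [1]). Take $(x_0,y_0)\in\mathcal X\times\mathcal Y$ and $\tau>0$. Set $v_0=y_0$ and $\alpha_1=1$. For $t=1,\dots,T$:

1. Set $z_t=\alpha_tv_{t-1}+(1-\alpha_t)y_{t-1}$ and $\tilde f_t(x,y)=f(x,y)-\frac\tau2\|y-z_t\|^2$.
2. Find $(x_t,y_t)\in\mathcal X\times\mathcal Y$ such that
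$$f(x_t,y_t)-h(y_t)\le\epsilon^{(t)},\qquad \langle\nabla_y\tilde f_t(x_t,y_t),\,y-y_t\rangle\le\epsilon^{(t)}\quad\forall y\in\mathcal Y. \tag{2}$$
3. Set $v_t=y_{t-1}+(y_t-y_{t-1})/\alpha_t$, and let $\alpha_{t+1}\in(0,1]$ solve $(1-\alpha_{t+1})/\alpha_{t+1}^2=1/\alpha_t^2$.

Output $y_T$ and $\bar x_T$, the average of $x_1,\dots,x_T$ with weights proportional to $1/\alpha_t$.

**Weights.** Put $a_t=1/\alpha_t$ and $a_0=0$. Then

$$a_t^2-a_{t-1}^2=a_t,\qquad \sum_{t=1}^Ta_t=a_T^2,\qquad \frac{t+1}2\le a_t\le t\quad(t\ge1). \tag{3}$$

The last bounds follow from $a_1=1$ and $a_t-a_{t-1}=a_t/(a_t+a_{t-1})\in[\frac12,1]$.

**Inner solver.** Let $\tilde\ell=\ell+\tau$, $\tilde\mu=\min\{\mu,\tau\}$ and $\kappa=\tilde\ell/\tilde\mu\ge1$. Under Assumption 1, $\tilde f_t$ is strongly-convex-strongly-concave, so it has a unique saddle point $\hat u_t$. The solver $\mathcal M$ starts at $u^0=(x_{t-1},z_t)$. As in [1], we assume that for some $\Delta\ge1$ its iterates $u^1,u^2,\ldots\in\mathcal X\times\mathcal Y$ satisfy

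$$\mathbb E\|u^k-\hat u_t\|^2\le(1-1/\Delta)^k\|u^0-\hat u_t\|^2, \tag{4}$$

conditionally on the earlier outer iterations. Deterministic solvers are a special case. If $\mathcal M$ needs a feasible start, projecting $u^0$ does not increase its distance to $\hat u_t$.

**Stopping test.** Fix $\beta$ with $2\tilde\ell<\beta=\mathcal O(\tilde\ell)$, for example $\beta=3\tilde\ell$. Define

$$F_t=(\nabla_x\tilde f_t,-\nabla_y\tilde f_t),\qquad u^+=\mathcal P\big(u-F_t(u)/\beta\big).$$

After every $q$ iterations of $\mathcal M$, test whether the current point $u$ satisfies

$$\|u-u^+\|\le\theta_t. \tag{5}$$

If it does, return $(x_t,y_t)=u^+$. Here $q=\mathcal O(\Delta)$ is a positive integer, and $q=1$ tests every iterate. We allow any threshold $\theta_t\in[\underline\theta_t,\bar\theta_t]$, where

$$\bar\theta_t=\frac1{2\beta}\min\Big\{\sqrt{2\mu\epsilon^{(t)}},\frac{\epsilon^{(t)}}D\Big\},\qquad
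\underline\theta_t^{\,2}=\min\Big\{\frac{\tilde\mu^2\epsilon^{(t)}}{2A(\beta+\tilde\ell)^2},\Big(\frac{\tilde\mu\epsilon^{(t)}}{4\beta D(\beta+\tilde\ell)}\Big)^2\Big\}, \tag{6}$$

and $A=\beta+2\beta\kappa^2+4\beta\kappa^2(1-\tilde\ell/\beta)^{-3}$. The natural choice is $\bar\theta_t$. The threshold $\underline\theta_t$ is the one in [1], and we include it so that the original test is covered. It satisfies $\underline\theta_t\le\bar\theta_t$, because $\tilde\mu\le\beta\le A$ and $\tilde\mu\le\mu$.

**Lemma 2.1.** *Under Assumptions 1 and 2, every $u\in\mathcal X\times\mathcal Y$ satisfies:*

1. *if $\|u-u^+\|\le\bar\theta_t$, then (2) holds at $u^+$;*
2. *$\|u-u^+\|\le3\|u-\hat u_t\|$.*

Several ideas in our proof come from earlier work.

- The accelerated proximal method is Güler's [2]. Testing a step at a convex combination of the comparator and the previous iterate is standard [3, 7].
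- Obtaining a primal-dual gap from the weighted primal average follows [4] and [1].
- Retaining the weighted squared steps follows Monteiro and Svaiter [9].
- The residual of a projected step is a classical certificate [11]; see [12] for a recent minimax use.
- Lin, Mairal and Harchaoui [6] control warm starts by combining outer convergence with stability of the proximal map, and they bound expected stopping times through Markov's inequality.
- Lan and Li [7, Lemma 4.1] relate distance in the strongly curved variable to an optimality gap.

The step that we have not seen elsewhere is to apply the outer inequality to the exact subproblem solution, which bounds both coordinates of the warm-start error at once.

## 3 Main Results

### 3.1 Convergence Analysis

Let

$$B_T=\frac\tau2D^2+2\sum_{t=1}^T\frac{\epsilon^{(t)}}{\alpha_t^2}.$$

**Theorem 3.1** (Outer loop). *Let $f$ be differentiable and convex-concave, and let the iterates of Algorithm 1 satisfy (2) with any tolerances $\epsilon^{(t)}\ge0$. Then, for every $T\ge1$ and $y\in\mathcal Y$,*

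$$\sum_{t=1}^T\Big[a_t\big(f(x_t,y)-h(y_T)\big)+\frac\tau2a_t^2\|y_t-z_t\|^2\Big]\le B_T. \tag{7}$$

*Consequently,*

$$\operatorname{gap}_f(\bar x_T,y_T)\le\alpha_T^2B_T. \tag{8}$$

*In particular, the schedule*

$$\epsilon^{(t)}=\frac{3\tau D^2\alpha_t^2}{2\pi^2t^2} \tag{9}$$

*gives $B_T\le\tau D^2$ and $\operatorname{gap}_f(\bar x_T,y_T)\le\alpha_T^2\tau D^2$.*

**Remark 1.** In [1], the schedule is printed with $D$ and $\pi$ in place of $D^2$ and $\pi^2$. Bound (8) covers that schedule too, but the conclusion $\operatorname{gap}_f\le\alpha_T^2\tau D^2$ needs the correction. To see this, take $f=\mu x^2/2$ on $\mathcal X=\mathbb R$, with $T=1$, $y_1=y_0$ and $\mu x_1^2/2=3\tau D/(2\pi)$. Then (2) holds with the printed tolerance, and the gap exceeds $\tau D^2$ whenever $D<3/(2\pi)$.

For the inner loop, set $R_t=\sqrt{2B_t/\tilde\mu}$, and define

$$\rho_1=R_1+\|x_0-x^*\|,\qquad \rho_t=2R_t\quad(t\ge2).$$

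**Proposition 3.1** (Inner loop). *Suppose Assumptions 1 and 2 and condition (4) hold, the tolerances are positive, and the earlier iterates satisfy (2). Then*

$$\|(x_{t-1},z_t)-\hat u_t\|\le\rho_t, \tag{10}$$

*and the number $K_t$ of iterations that $\mathcal M$ takes to pass test (5) satisfies*

$$\mathbb EK_t\le q+\Delta\Big(1+2\log_+\frac{3\rho_t}{\theta_t}\Big). \tag{11}$$

*Under schedule (9), this is $\mathcal O\big(\Delta\log(\kappa\tilde\ell D^2/\epsilon^{(t)})\big)$, plus $\mathcal O\big(\Delta\log(1+\|x_0-x^*\|/D)\big)$ when $t=1$.*

**Corollary 3.2** (Total complexity). *Suppose Assumptions 1 and 2 and condition (4) hold, and let $0<\epsilon\le\tau D^2$. Run Algorithm 1 with schedule (9), test (5) and $T=\lceil2D\sqrt{\tau/\epsilon}\rceil$. Almost surely it terminates with $\operatorname{gap}_f(\bar x_T,y_T)\le\epsilon$. The expected total number of iterations of $\mathcal M$ is*

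$$\mathcal O\Big(\Delta D\sqrt{\frac\tau\epsilon}\,\log\frac{2\kappa\tau D^2}{\epsilon}+\Delta\log\Big(1+\frac{\|x_0-x^*\|}D\Big)\Big). \tag{12}$$

As in [1], an iteration of $\mathcal M$ is charged $\mathcal O(1)$ gradient evaluations. Each test costs one full gradient. For a sum of $n$ components with $\Delta=\Omega(n)$, taking $q=n$ makes the tests cost $\mathcal O(1)$ component gradients per iteration. Thus (12) bounds gradient evaluations in both the batch and finite-sum settings. Stopping as soon as $u^+$ satisfies (2) can only end a call sooner, so the same bounds apply to that rule.

**Remark 2.** These estimates imply the forms stated in [1]. Let $m=\min\{1,\mu,\tau\}$. For $0<\delta\le1$ we have $m^2\delta\le\tilde\mu$, and hence

$$\frac{\kappa\tau D^2}\delta\le\frac{\kappa\tilde\ell D^2}\delta\le\Big(\frac{\tilde\ell D}{m\delta}\Big)^2.$$

Taking $\delta=\epsilon^{(t)}$ and $\delta=\epsilon$ gives the logarithms $\log\frac{\tilde\ell D}{m\epsilon^{(t)}}$ and $\log\frac{\tilde\ell D}{m\epsilon}$, up to constants. One may replace $\tilde\ell$ by $\ell$ when $\tau=\mathcal O(\ell)$, or for any fixed $\tau$ once $\epsilon$ is small.

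The last term of (12) does not depend on $\epsilon$ and is absorbed as $\epsilon\to0$. It is not displayed in [1], but (4) cannot give a bound that is uniform in $x_0$ when $\mathcal X$ is unbounded.

### 3.2 Specific Solvers and Complexities

The rates for particular solvers follow by substitution into (12). We assume $\mu\le\ell$ and omit the one-time term.

**Deterministic solvers.** Suppose $\mathcal M$ satisfies (4) with $\Delta=\mathcal O(\kappa)$, as extragradient does [13]. For $\tau=\mu$ and $\epsilon\le\mu D^2$, the complexity is

$$\mathcal O\Big(\frac{\ell D}{\sqrt{\mu\epsilon}}\log\frac{2\ell D^2}\epsilon\Big).$$

**Variance-reduced solvers.** Suppose $f$ is an average of $n$ components, each $\ell$-smooth, and $\mathcal M$ satisfies (4) with $\Delta=\Theta(n+\kappa^2)$. This is the rate that [1] takes from [14] for SVRG and SAGA. For $\tau=\min\{\mu,\ell/\sqrt n\}$ and $\epsilon\le\tau D^2$, the complexity is

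$$\tilde{\mathcal O}\Big(\frac D{\sqrt\epsilon}\max\Big\{\frac{\ell^2}{\mu^{3/2}},\ n^{3/4}\ell^{1/2}\Big\}\Big).$$

## Appendix A: Proofs for Section 2

### Proof of Lemma 2.1

By Assumption 2, $F_t$ is Lipschitz with constant $2\ell+\tau\le\beta$. For every $w\in\mathcal X\times\mathcal Y$, the projection inequality gives $\langle F_t(u),u^+-w\rangle\le\beta\langle u-u^+,u^+-w\rangle$. Hence

$$\langle F_t(u^+),u^+-w\rangle\le r\|u^+-w\|,\qquad r:=2\beta\|u-u^+\|.$$

1. Write $u^+=(x^+,y^+)$. Taking $w=(x^+,y)$ gives $\langle\nabla_y\tilde f_t(u^+),y-y^+\rangle\le rD\le\epsilon^{(t)}$. Taking $w=(x,y^+)$ and using strong convexity gives
$$f(x^+,y^+)-f(x,y^+)\le r\|x^+-x\|-\frac\mu2\|x^+-x\|^2\le\frac{r^2}{2\mu}\le\epsilon^{(t)}.$$

2. The map $u\mapsto u^+$ is $2$-Lipschitz and fixes $\hat u_t$. Therefore $\|u-u^+\|\le\|u-\hat u_t\|+2\|u-\hat u_t\|$. ∎

## Appendix B: Proofs for Section 3

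### Proof of Theorem 3.1

Fix $y\in\mathcal Y$. Let $d_t=v_t-v_{t-1}$ for $t\le T$, and let $d_{T+1}=y-v_T$. The points $z_t$, $y_t$ and $w_t:=\alpha_ty+(1-\alpha_t)y_{t-1}\in\mathcal Y$ are the images of $v_{t-1}$, $v_t$ and $y$ under the map $v\mapsto\alpha_tv+(1-\alpha_t)y_{t-1}$. Thus

$$a_t(y_t-z_t)=d_t,\qquad a_t(w_t-y_t)=y-v_t=\sum_{s>t}d_s.$$

Use $h\le f(x_t,\cdot)$, concavity of $f(x_t,\cdot)$ and then (2):

$$\begin{aligned}
a_tf(x_t,y)+a_{t-1}^2h(y_{t-1})&\le a_t^2f(x_t,w_t)\\
&\le a_t^2\big[f(x_t,y_t)+\langle\nabla_yf(x_t,y_t),w_t-y_t\rangle\big]\\
&\le a_t^2\big[h(y_t)+2\epsilon^{(t)}\big]+\tau\sum_{s>t}\langle d_t,d_s\rangle.
\end{aligned}$$

For $t=1$ the term containing $h(y_0)$ is absent, and all other values of $h$ are finite by (2).

Sum over $t\le T$. The values of $h$ cancel except the last. The inner products are the cross terms of $\|d_1+\dots+d_{T+1}\|^2=\|y-y_0\|^2$, so

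$$\sum_{t=1}^Ta_tf(x_t,y)-a_T^2h(y_T)\le2\sum_{t=1}^Ta_t^2\epsilon^{(t)}+\frac\tau2\Big(\|y-y_0\|^2-\sum_{t=1}^{T+1}\|d_t\|^2\Big).$$

Since $\sum_ta_t=a_T^2$ and $\|y-y_0\|\le D$, this proves (7). Convexity in $x$ gives $a_T^2f(\bar x_T,y)\le\sum_ta_tf(x_t,y)$, which proves (8). The last claim follows from $\sum_{t\ge1}t^{-2}=\pi^2/6$. ∎

### Proof of Proposition 3.1

**Warm start.** Apply (7) with $T=t$ and $y=y^*$. We have $h(y_t)\le f(x^*,y_t)\le f(x^*,y^*)$, and $x^*$ minimizes $f(\cdot,y^*)$ over $\mathcal X$. Therefore

$$f(x_s,y^*)-h(y_t)\ge\frac\mu2\|x_s-x^*\|^2\qquad(s\le t).$$

Every summand of (7) is thus nonnegative. Keeping the last one and using $a_t\ge1$ gives

$$\|(x_t,y_t)-(x^*,z_t)\|\le R_t. \tag{13}$$

This holds for *every* choice of $(x_t,y_t)$ that satisfies (2). The exact solution $\hat u_t$ is such a choice, so

$$\|(x_{t-1},z_t)-\hat u_t\|\le\|x_{t-1}-x^*\|+R_t.$$

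For $t\ge2$, (13) at the previous step gives $\|x_{t-1}-x^*\|\le R_{t-1}\le R_t$. This proves (10).

**Stopping time.** Let $Q=(3\rho_t/\theta_t)^2$ and $s\ge0$. If $K_t>q+s$, the test failed at the largest multiple $k$ of $q$ with $k\le q+s$, and this $k$ exceeds $s$. Lemma 2.1 then forces $\|u^k-\hat u_t\|>\theta_t/3$. By (4), (10) and Markov's inequality, $\Pr(K_t>q+s)\le Qe^{-s/\Delta}$. Hence

$$\mathbb EK_t\le q+\int_0^\infty\min\{1,Qe^{-s/\Delta}\}\,ds\le q+\Delta(1+\log_+Q),$$

which is (11).

**Size of the logarithm.** Under (9), we have $R_t^2\le2\kappa D^2$ and $\eta:=\epsilon^{(t)}/(\tilde\ell D^2)<1/6$. Since $\beta=\mathcal O(\tilde\ell)$ and $A\le35\beta\kappa^2$, definition (6) gives

$$\theta_t^2\ge\underline\theta_t^{\,2}=\Omega\big(D^2\min\{\eta/\kappa^4,\ \eta^2/\kappa^2\}\big)=\Omega(D^2\eta^2/\kappa^4).$$

So $\rho_t/\theta_t=\mathcal O(\kappa^{5/2}/\eta)$, with an extra factor $1+\|x_0-x^*\|/D$ when $t=1$. Substituting into (11) completes the proof. ∎

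### Proof of Corollary 3.2

By Proposition 3.1 and Lemma 2.1, applied successively for $t=1,\dots,T$, each inner call ends almost surely and returns a point satisfying (2). Theorem 3.1 and (3) give

$$\operatorname{gap}_f(\bar x_T,y_T)\le\frac{4\tau D^2}{(T+1)^2}\le\epsilon.$$

By (3) and (9), $\kappa\tilde\ell D^2/\epsilon^{(t)}\le7\kappa^2T^4$ for $t\le T$. Each call therefore takes $\mathcal O(\Delta\log(\kappa T))$ iterations in expectation, apart from the extra term at $t=1$. Summing over $t$ and using $2\le T\le3D\sqrt{\tau/\epsilon}\le3\tau D^2/\epsilon$ gives (12). ∎
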